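# Minimax Rate and Round Complexity of Locally Private Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy, every round of interaction means contacting users again, so rounds are a cost alongside sample size. For $k$-sparse linear regression in dimension $d$, the published interactive bounds on the sample size differ by a factor of $k$ and by logarithms, and the number of rounds required has been unknown. We determine both quantities.

For Gaussian designs with bounded condition number, $\Theta(dk/(\alpha^2\varepsilon^2))$ users are necessary and sufficient for $\ell_2$ error $\alpha$ at privacy level $\varepsilon$. With identity covariance, a limit of $r$ rounds multiplies this by the $r$-fold iterated logarithm of $d/k$. With an unknown covariance of condition number $\kappa$, a sample size nearly linear in $d$ is possible at $\Theta(\min\{k,\sqrt\kappa\log(1/\alpha)\})$ rounds and no sooner. Below this threshold every protocol needs about $d^2$ users, as it would without interaction. At high accuracy the threshold is exactly $k$. Our protocols collect one bit per user, and our lower bounds hold for arbitrary fully interactive protocols.

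## 1 Introduction

### 1.1 Literature review

Data held on personal devices often cannot be entrusted to a central analyst. In local differential privacy (LDP), users randomize their own data before releasing anything (Kasiviswanathan et al., 2011; Duchi, Jordan and Wainwright, 2018). Accurate LDP learning algorithms are usually iterative, and each iteration must wait for a new batch of replies. Smith, Thakurta and Upadhyay (2017) therefore asked how much interaction private learning requires. Two lines of work bear on this question for sparse regression.

The first concerns sample size. Wang and Xu (2019) showed that a polynomial dependence on $d$ is unavoidable even for $k=1$. For $n$ users and sequential interaction, Zhu et al. (2024) proved an error lower bound $\Omega(\sqrt{dk/n}/\varepsilon)$ and an upper bound $\widetilde O(k\sqrt{d/n}/\varepsilon)$. They also gave a one-round protocol with error $\widetilde O(d\sqrt{k/n}/\varepsilon)$. For the simpler problem of mean estimation, Duchi and Rogers (2019) proved lower bounds under full interaction. Acharya et al. (2022) showed that interaction saves a factor $\log(d/k)$ for sparse means under communication constraints.

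The second concerns rounds. One round has been separated from many for masked parities (Kasiviswanathan et al., 2011), for large-margin classification (Daniely and Feldman, 2019; Dagan and Feldman, 2020), and for sparse regression under user-level shuffled privacy (Zhang et al., 2026). Joseph, Mao and Roth (2020) separated $r$ from $r+1$ rounds of sequential interaction using pointer chasing. For convex problems, the multi-round lower bounds of Smith, Thakurta and Upadhyay (2017) apply only to algorithms with local oracle access to the loss. Those of Arjevani and Shamir (2015), for non-private distributed optimization, also restrict the algorithm, and that paper asks for bounds without such restrictions.

Two questions about LDP sparse regression thus remain. (i) What is the optimal sample size with interaction? (ii) How many rounds does an arbitrary protocol need to approach it? We know of no published lower bound for this problem that distinguishes two rounds from unlimited interaction.

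### 1.2 Our Contributions

- First, we show that the optimal sample size is $\Theta(dk/(\alpha^2\varepsilon^2))$ for well-conditioned Gaussian designs with unknown covariance, with no logarithmic factor. For sub-Gaussian data our upper bound loses only $\log^2(k/\alpha)$. This removes the polynomial gap in the interactive bounds of Zhu et al. (2024).

- Second, for identity covariance we determine the sample size up to a universal constant for every number of rounds. Reaching the optimum takes $\Theta(\log^*(d/k))$ rounds.

- Finally, and most importantly, we determine the round complexity when the covariance is unknown. The exponent of $d$ in the sample size stays at $2$ until the number of rounds reaches order $\min\{k,\sqrt\kappa\log(1/\alpha)\}$, and then falls to $1$. For small $\alpha$, the fall occurs precisely between $k-1$ and $k$ rounds. Ordinary least squares therefore separates every level of interaction from the next.

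### 1.3 Organization

Section 2 defines the model and the protocols. Section 3 states the upper and lower bounds, and Section 4 lists what remains open. All proofs are in the supplement that follows the references.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm and $v_A$ for $v$ with its entries outside $A$ set to zero. Let
$$\Theta=\{v\in\mathbb R^d:\|v\|_0\le k,\ \|v\|\le1\},\qquad \|a\|_{(k)}=\sup\{\langle a,v\rangle:\|v\|\le1,\ \|v\|_1\le\sqrt{2k}\}.$$
Iterated logarithms are $L_0(u)=u$ and $L_{r+1}(u)=\max\{1,\log L_r(u)\}$, and $\log^*u=\min\{r\ge1:L_r(u)=1\}$. For a law $P$ we abbreviate $\int \phi\,dP$ to $P\phi$ or $P[\phi]$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $0<\varepsilon\le1$, $0<\alpha\le1/6$ and $d\ge4k$.

## 2 Methods

### 2.1 Problem Setup and Algorithm Framework

Each of $n$ users holds an independent copy of $z=(x,y)$, where
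$$y=x^\top\theta+\xi,\qquad \Sigma=\mathbb E[xx^\top],\qquad \mathbb E[x\xi]=0 .$$
Both $\theta$ and $\Sigma$ are unknown. The sparsity $k$ and a bound $\kappa$ on the condition number are given.

An *$r$-round protocol* begins with public randomness $\Pi_0$. In round $t$, all users simultaneously send messages from a countable set, possibly blank. A message may depend on the user's data, the user's private randomness and the previous transcript $\Pi_{t-1}$. The estimate $\hat\theta$ is a function of $\Pi_r$.

Let $\ell_{i,t}(z)$ be the probability that user $i$, holding $z$, sends its messages in $\Pi_t$ when everything else is as in $\Pi_t$. The protocol is *$\varepsilon$-LDP* if
$$\ell_{i,t}(z)\le e^\varepsilon\ell_{i,t}(z')\quad\text{for all }i,\ t,\ \Pi_t,\ z,\ z'.\tag{2.1}$$
This is the fully interactive model, in which a user may speak in every round. In our own protocols each user speaks at most once, through the following primitive.

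**Lemma 2.1.** *Let $U,V$ be known linear functions of $z$ with sub-Gaussian norms at most $8$. Let $0<\tau\le1$ and $m\ge1$. One $\varepsilon$-LDP bit from each of at most $C\Gamma_\tau m/(\tau\varepsilon)^2$ fresh users yields, in one round, an estimate $\hat g$ of $g=\mathbb E[UV]$ with*
$$\mathbb P(|\hat g-g|\ge u\tau)\le e^{-mu^2}\quad\text{for all }u\ge1 .$$
*Here $\Gamma_\tau=1$ if $z$ is centered Gaussian, and $\Gamma_\tau=\log^2(e/\tau)$ otherwise.*

We call this a *$(\tau,m)$-query*. The excess risk and its gradient are
$$f(v)=\tfrac12(v-\theta)^\top\Sigma(v-\theta),\qquad \nabla f(v)=\mathbb E[x(x^\top v-y)],$$
so each coordinate of the gradient can be queried.

Algorithm 1 halves the error in each stage. It runs an accelerated method (Tseng, 2008) with inexact gradients (d'Aspremont, 2008), and restarts from a sparse approximation as in Juditsky, Kulunchakov and Tsyntseus (2023). The subroutine Screen is given in Section 2.2, and $c_0$ is a small universal constant.

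> **Algorithm 1: Restarted private regression with screening depth $q$.**
>
> Set $H=\lceil\log_2(1/\alpha)\rceil$, $T=\lceil12\sqrt\kappa\rceil$ and $\vartheta_1=0$. For $h=1,\dots,H$:
>
> 1. Set $\rho=2^{1-h}$, $\ \tau=c_0\rho/(\kappa\sqrt k\,(H-h+1)^2)$ and $s=4\rho^2/\tau^2$.
> 2. Set $\mathcal K=\{v:\|v-\vartheta_h\|\le\rho,\ \|v-\vartheta_h\|_1\le\sqrt{2k}\,\rho\}$ and $v_0=w_0=\vartheta_h$.
> 3. For $t=1,\dots,T$, with $\gamma_t=2/(t+1)$, compute
> $$u_t=(1-\gamma_t)w_{t-1}+\gamma_tv_{t-1},\qquad \hat g_t=\mathrm{Screen}(\nabla f(u_t),\tau,s,q),$$
> $$v_t=\mathrm{Proj}_{\mathcal K}(v_{t-1}-\hat g_t/\gamma_t),\qquad w_t=(1-\gamma_t)w_{t-1}+\gamma_tv_t .$$
> 4. Let $\vartheta_{h+1}$ be a point of $\Theta$ nearest to $w_T$.
>
> Output $\vartheta_{H+1}$. If the users run out earlier, output $0$.

### 2.2 Estimating Gradients by Repeated Screening

Querying all $d$ coordinates at high confidence costs a logarithmic factor. To avoid it, we start at low confidence and revisit only the coordinates that look large. Such elimination is standard in adaptive sensing (Haupt, Castro and Nowak, 2011). The iterated-logarithm schedule appears in Agarwal et al. (2017) for finding biased coins.

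> **Algorithm 2: $\mathrm{Screen}(g,\tau,s,q)$.**
>
> 1. Replace $q$ by $\min\{q,\log^*(d/k)\}$, and set $A_0=\{1,\dots,d\}$.
> 2. In round $i=1,\dots,q$, make a $(\tau,m_i)$-query of $g_j$ for each $j\in A_{i-1}$, where
> $$m_i=L_{q-i+1}(d/k)+i+\log(s/k).$$
> Let $A_i$ contain those $j$ whose estimate exceeds $2\tau$ in absolute value.
> 3. Output the latest estimates on $A_q$, and zero elsewhere.

**Lemma 2.2.** *Suppose that $s\ge k$ and that at most $s$ coordinates satisfy $|g_j|>\tau$. Then the output of Algorithm 2 satisfies $\mathbb E\|\hat g-g\|_{(k)}\le C\sqrt k\,\tau$. The expected number of users is at most*
$$\frac{C\Gamma_\tau d}{\tau^2\varepsilon^2}\Big(L_q(d/k)+\frac sk\log\frac{es}k\Big).$$

### 2.3 Active Set Growth in $k$ Rounds

The number of rounds in Algorithm 1 grows with $1/\alpha$ and $\kappa$. Our second protocol spends its rounds on finding the support and makes the final fit afterwards. Lan, Lin and Wang (2024) use this division to save communication in distributed regression. We enlarge the active set by many coordinates at a time, as in generalized orthogonal matching pursuit (Wang, Kwon and Shim, 2012).

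Let $\mu=\mathbb E[xy]$. Given estimates $\hat\mu$ and $\hat\Sigma$, with $\hat\Sigma$ symmetric, put $\hat f(v)=\frac12v^\top\hat\Sigma v-\hat\mu^\top v$.

> **Algorithm 3: Private active set growth.**
>
> Set $W=\lceil4\kappa^2k\rceil$, $M=kW$, $\tau=\alpha/(24\kappa^{3/2}M)$ and $A=\emptyset$. In round $t=1,\dots,k$:
>
> 1. Make a $(\tau,\log(8d^2))$-query of each entry of $\mu$, of the diagonal of $\Sigma$, and of the columns of $\Sigma$ indexed by $A$, unless it has already been estimated.
> 2. If $t<k$, let $\vartheta$ minimize $\hat f$ over vectors of norm at most $1$ supported on $A$. Add to $A$ the $\min\{W,d\}$ coordinates where $|\hat\Sigma\vartheta-\hat\mu|$ is largest.
>
> Output a minimizer of $\hat f$ over vectors of norm at most $1$ with at most one nonzero entry outside $A$.

**Remark 2.1:** Every step of Algorithm 3 uses only entries that have been estimated. Neither Algorithm 1 nor Algorithm 3 enumerates the $k$-subsets. The first needs convex projections and sorting, and the second solves at most $d+k$ quadratic programs over a ball.

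## 3 Theoretical Properties

### 3.1 Assumptions

**(A1) Sparsity:** $\theta\in\Theta$.

**(A2) Spectrum:** $\kappa^{-1}I\preceq\Sigma\preceq I$.

**(A3) Tails:** $\xi$ and $x^\top v$, for every unit vector $v$, have sub-Gaussian norms at most $2$.

**(A4) Gaussian model:** $x\sim N(0,\Sigma)$, and $\xi\sim N(0,\sigma^2)$ is independent of $x$, with $\sigma\le1$.

Assumption (A4) implies (A3). The upper bounds need only (A1)–(A3), and the lower bounds hold even under (A4). Put $\Gamma=1$ under (A4), and $\Gamma=\log^2(e\kappa k/\alpha)$ otherwise.

A protocol is *$\alpha$-accurate* if $\|\hat\theta-\theta\|\le\alpha$ with probability at least $3/4$ for every law in the class considered. Let $n^*(r)$ be the fewest users for which an $\alpha$-accurate, $\varepsilon$-LDP, $r$-round protocol exists under (A1), (A2) and (A4). Let $n^*(\infty)=\min_rn^*(r)$.

### 3.2 Statistical Guarantees

**Theorem 3.1.** *Assume (A1)–(A3), and let $q\ge1$. Algorithm 1 is $\varepsilon$-LDP and uses at most $C_1q\sqrt\kappa\log(1/\alpha)$ rounds, where $C_1\ge1$ is universal. It is $\alpha$-accurate whenever*
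$$n\ge C\kappa^5\,\Gamma\,\frac{dk\,L_q(d/k)}{\alpha^2\varepsilon^2}.$$
*If $\kappa=1$, one call to Algorithm 2 followed by projection onto $\Theta$ gives the same guarantee in $q$ rounds.*

The choice $q=\log^*(d/k)$ removes the logarithm of the dimension. The next result makes the number of rounds independent of $\alpha$ and $\kappa$.

**Theorem 3.2.** *Assume (A1)–(A3). Algorithm 3 is $\varepsilon$-LDP and uses $k$ rounds. It is $\alpha$-accurate whenever*
$$n\ge C\kappa^9k^6\,\Gamma\,\frac{d\log d}{\alpha^2\varepsilon^2}.$$

### 3.3 Lower Bounds

The iterated logarithm cannot be avoided, even when the covariance is known.

**Theorem 3.3.** *For every $r\ge1$ and $\kappa\ge1$,*
$$n^*(r)\ge c\,\frac{dk\,L_r(d/k)}{\alpha^2\varepsilon^2}.$$

An unknown covariance imposes a much larger cost on protocols with few rounds.

**Theorem 3.4.** *Let $\kappa>1$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $1\le r<k$ and $\alpha<\beta^{r+1}/(2\kappa)$, then*
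$$n^*(r)\ge \frac{c\,d^2}{r^6\varepsilon^2}.$$

The hard design hides a chain of $r+1$ coordinates. The first is correlated with $y$, and each later one with its predecessor. Its covariance is tridiagonal, like the Hessian in the lower bound of Nesterov (2004).

To handle arbitrary messages, we use an exact independence property. Once a member of the chain is marginalized out, its successor is independent of everything before it. The possible locations of the next two members therefore give about $(d/r)^2$ orthogonal perturbations of the data law. A private message must divide its information among all of them until the first of the two members is found. Dagan and Shamir (2018) proved a related quadratic cost for detecting one correlated pair under communication constraints.

**Corollary 3.5 (Minimax rate and round complexity).**

*(a) For fixed $\kappa$, $\ n^*(\infty)\asymp dk/(\alpha^2\varepsilon^2)$.*

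*(b) For $\kappa=1$, $\ n^*(r)\asymp dk\,L_r(d/k)/(\alpha^2\varepsilon^2)$ uniformly in $r\ge1$.*

*For the remaining parts, let $\kappa\ge4$, $\alpha\le(2\kappa)^{-2}$ and $d\to\infty$, and put*
$$r_-=\min\{k,\tfrac1{16}\sqrt\kappa\log(1/\alpha)\},\qquad r_+=\min\{k,C_1\sqrt\kappa\log(1/\alpha)\}.$$

*(c) If $k$, $\kappa$ and $1/\alpha$ are $d^{o(1)}$, then*
$$\varepsilon^2n^*(r)=\begin{cases}d^{2+o(1)},&1\le r<r_-,\\ d^{1+o(1)},&r\ge r_+.\end{cases}$$

*(d) If $\kappa$ and $\eta>0$ are fixed and $k/\alpha^2\le d^{1-\eta}$, then $n^*(r)/n^*(\infty)$ is at least $d^{\eta-o(1)}$ for $1\le r<r_-$, and is $O(\log^6d)$ for $r\ge r_+$.*

When $\log(1/\alpha)\ge16k/\sqrt\kappa$, we have $r_-=r_+=k$. In the setting of (c), a protocol with $k-1$ rounds then has the same exponent of $d$ as a non-interactive one, and one more round attains the optimal exponent.

## 4 Conclusion

We have determined the interactive minimax rate of locally private sparse regression and the order of the number of rounds needed to approach it. Searching for the support costs only an iterated logarithm when the covariance is the identity. When the covariance is unknown, too few rounds can cost nearly a factor of $d$.

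Three points remain open. We have not optimized the powers of $\kappa$ and $k$ in the overheads of Theorems 3.1 and 3.2. Below the round threshold we identify the exponent of $d$, but not the exact dependence on $k$ and $\alpha$. Finally, our lower bounds concern pure privacy with $\varepsilon\le1$.

---

# Supplement

## A Proofs of Lemmas

### A.1 Proof of Lemma 2.1

Let $\phi$ take values in $[-1,1]$. A user sends a sign with mean $\tanh(\varepsilon/2)\phi(z)$, which satisfies (2.1). Average $N$ such signs and divide by $\tanh(\varepsilon/2)$. By Hoeffding's inequality, the result differs from $\mathbb E\phi$ by at least $a$ with probability at most $2\exp(-cN\varepsilon^2a^2)$.

In general $UV$ is sub-exponential, so clipping it at level $C\log(e/\tau)$ changes its mean by at most $\tau/2$. Take $\phi$ to be the clipped product divided by this level.

In the Gaussian case, $\mathbb E\cos(U\pm V)=\exp(-\mathrm{Var}(U\pm V)/2)$ lies in $[c,1]$, and
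$$g=\tfrac12\log\mathbb E\cos(U-V)-\tfrac12\log\mathbb E\cos(U+V).$$
Estimate each cosine mean with half of the users. Project the estimates onto $[c,1]$, where the logarithm is Lipschitz, and substitute them.

In both cases $\mathbb P(|\hat g-g|\ge u\tau)\le4\exp(-cN\varepsilon^2u^2\tau^2/\Gamma_\tau)$ for $u\ge1$. Since $mu^2\ge1$, a large enough constant in $N$ absorbs the factor $4$. ∎

### A.2 Proof of Lemma 2.2

Step 1 does not change $L_q(d/k)$. The definition of $m_i$ and the inequality $L_{t}\le e^{L_{t+1}}$ give
$$\sum_ie^{-m_i}\le\frac ks,\qquad e^{-m_q}\le\frac kd,\qquad m_{i+1}e^{-m_i}\le(i+3)e^{-i}.$$

*Error.* Let $E_j=(|\hat g_j-g_j|-3\tau)_+$. A discarded coordinate has $E_j>0$ only if $u=|g_j|/\tau-2>1$, and there are at most $s$ such coordinates. Each is discarded with probability at most
$$\sum_ie^{-m_iu^2}\le(k/s)e^{1-u^2},$$
and then $E_j=(u-1)\tau$. Discarded coordinates therefore contribute at most $Ck\tau^2$ to $\mathbb E\|E\|^2$.

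A retained coordinate carries the error of its last query. Integrating the tail bound of Lemma 2.1 shows that each coordinate contributes at most $C\tau^2e^{-m_q}\le C\tau^2k/d$ in this way. Hence $\mathbb E\|E\|^2\le Ck\tau^2$. The claim follows from
$$\|\hat g-g\|_{(k)}\le3\tau\sqrt{2k}+\|E\|.$$

*Users.* Measure cost in units of $C\Gamma_\tau/(\tau\varepsilon)^2$. A coordinate with $|g_j|\le\tau$ survives round $i$ with probability at most $e^{-m_i}$. Its expected cost is at most
$$m_1+\sum_{i<q}m_{i+1}e^{-m_i}\le L_q(d/k)+\log(s/k)+C.$$
Since $q\le CL_1(d/k)$, each of the at most $s$ other coordinates costs at most
$$\sum_im_i\le CL_1(d/k)^2\log(es/k)\le C(d/k)\log(es/k).$$
Adding these costs proves the lemma. ∎

### A.3 An Auxiliary Lemma on Private Transcripts

Fix an $\varepsilon$-LDP protocol. If the data law is $P$, then given $\Pi_0$ the transcript $\Pi_t$ has probability $\prod_iP\ell_{i,t}$. Given $\Pi_{t-1}$, the messages of round $t$ are therefore independent, with probabilities
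$$p^P_{i,t}=P\ell_{i,t}/P\ell_{i,t-1}.$$
By (2.1), all data laws have the same possible transcripts, and we consider only these.

For two laws $P,P'$, define
$$R_{i,t}=\frac{P'\ell_{i,t}}{P\ell_{i,t}}\in[e^{-1},e],\qquad K_t(P',P)=\sum_{s\le t}\sum_{i\le n}\chi^2\big(p^{P'}_{i,s}\,\big\|\,p^P_{i,s}\big).$$
Under $P$, each $R_{i,t}$ is a martingale in $t$. The total $K_t$ is nondecreasing and is determined by $\Pi_{t-1}$.

We have $p^{P'}_{i,t}/p^P_{i,t}=R_{i,t}/R_{i,t-1}$, and $p^P_{i,t}\le e^2p^{P''}_{i,t}$ for any third law $P''$. Hence
$$\chi^2\big(p^{P'}_{i,t}\,\big\|\,p^P_{i,t}\big)\le e^4\,\mathbb E_{P''}\big[(R_{i,t}-R_{i,t-1})^2\mid\Pi_{t-1}\big].\tag{A.1}$$

**Lemma A.1.**

*(a) Let $\psi_1,\psi_2,\dots$ be finitely many mean-zero functions in $L^2(Q)$ whose Gram matrix has operator norm at most $G$. Then every $\ell=\ell_{i,t}$ satisfies*
$$\sum_a(Q[\psi_a\ell])^2\le3G\varepsilon^2(\inf\ell)^2.$$

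*(b) Let $\mathbb P,\mathbb P'$ be the laws of $\Pi_t$ under $P,P'$, and let $K_t=K_t(P',P)$. For every $\lambda\ge0$ and every event $E$ determined by $\Pi_t$,*
$$\mathbb P'(E,\ K_t\le\lambda)\le\big(e^\lambda\,\mathbb P(E)\big)^{1/2}.$$

*(c) In the same setting, $\ \mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P(K_t>\lambda)+\sqrt{e^\lambda-1}$.*

Part (a) is the usual orthogonality argument for information constraints (see Acharya et al., 2023).

*Proof.* (a) By Bessel's inequality the sum is at most $G\,\mathrm{Var}_Q(\ell)$. By (2.1), $\mathrm{Var}_Q(\ell)\le(e^\varepsilon-1)^2(\inf\ell)^2$, and $(e^\varepsilon-1)^2\le3\varepsilon^2$.

(b), (c) Let $\Lambda_s=\prod_iR_{i,s}$ be the likelihood ratio of $\Pi_s$. Conditional independence and $1+\chi^2\le e^{\chi^2}$ show that $\Lambda_s^2e^{-K_s}$ is a supermartingale under $P$.

Let $S$ be the last $s\le t$ with $K_s\le\lambda$. This is a stopping time, because $K_{s+1}$ is determined by $\Pi_s$. Thus $\mathbb E_P\Lambda_S=1$ and $\mathbb E_P\Lambda_S^2\le e^\lambda$. On $\{K_t\le\lambda\}$ we have $\Lambda_t=\Lambda_S$, so Cauchy–Schwarz gives (b). For (c),
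$$\mathrm{TV}(\mathbb P,\mathbb P')=\mathbb E_P(1-\Lambda_t)_+\le\mathbb P(K_t>\lambda)+\mathbb E_P|1-\Lambda_S|,$$
and the last term is at most $\sqrt{e^\lambda-1}$. ∎

We also use a standard Gaussian integral. Let $Q=N(0,I)$, and let $A,A'$ be symmetric with operator norms less than $1$. If $F_A$ denotes the density of $N(0,I+A)$ with respect to $Q$, then
$$Q[F_AF_{A'}]=\det(I-AA')^{-1/2}.\tag{A.2}$$

## B Proofs of Theorems

### B.1 Proof of Theorem 3.1

Each user sends at most one private bit, and there are at most $qTH$ rounds. Every query point has norm at most $2$, so the residual $x^\top u_t-y$ has sub-Gaussian norm at most $8$. Lemma 2.1 therefore applies. Suppose for now that users never run out.

*One stage.* Call stage $h$ *valid* if $\|\vartheta_h-\theta\|\le\rho=2^{1-h}$. Stage 1 is valid. In a valid stage $\theta\in\mathcal K$, because $\vartheta_h-\theta$ is $2k$-sparse. All iterates lie in $\mathcal K$, so $g_t=\nabla f(u_t)$ has norm at most $2\rho$. At most $s$ of its coordinates exceed $\tau$ in absolute value, and Lemma 2.2 applies.

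Let $\Delta_t=\langle g_t-\hat g_t,v_t-\theta\rangle$. Conditionally on the history before the stage,
$$\mathbb E|\Delta_t|\le2\rho\,\mathbb E\|g_t-\hat g_t\|_{(k)}\le C\rho\sqrt k\,\tau.\tag{B.1}$$

We have $w_t-u_t=\gamma_t(v_t-v_{t-1})$. Smoothness, convexity and $f(\theta)=0$ give
$$f(w_t)\le(1-\gamma_t)f(w_{t-1})+\gamma_t\langle g_t,v_t-\theta\rangle+\tfrac12\gamma_t^2\|v_t-v_{t-1}\|^2 .$$
The projection step gives
$$\langle\hat g_t,v_t-\theta\rangle+\tfrac12\gamma_t\|v_t-v_{t-1}\|^2\le\tfrac12\gamma_t\big(\|v_{t-1}-\theta\|^2-\|v_t-\theta\|^2\big).$$
Combine these, divide by $\gamma_t^2$ and sum over $t$. Using $\gamma_1=1$, $(1-\gamma_t)/\gamma_t^2\le1/\gamma_{t-1}^2$ and $f\ge0$, we obtain
$$f(w_T)\le\gamma_T^2\Big(\frac{\rho^2}2+\sum_t\frac{|\Delta_t|}{\gamma_t}\Big)\le\frac{2\rho^2}{T^2}+\frac2T\sum_t|\Delta_t|.$$

Put $j=H-h+1$. The first term is at most $\rho^2/(64\kappa)$. By (B.1) and Markov's inequality, the second exceeds $\rho^2/(64\kappa)$ with probability at most $Cc_0j^{-2}$. Outside this event,
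$$\|w_T-\theta\|^2\le2\kappa f(w_T)\le\rho^2/16,\qquad \|\vartheta_{h+1}-\theta\|\le2\|w_T-\theta\|\le\rho/2 .$$
For small $c_0$, all stages succeed with probability at least $7/8$. The final error is then at most $2^{-H}\le\alpha$.

*Number of users.* In stage $h$ we have $\rho\ge2^{j-1}\alpha$, $s/k\le C\kappa^2j^4$ and $\Gamma_\tau\le C\Gamma$. By Lemma 2.2, the expected cost of a valid stage is at most
$$C\sqrt\kappa\cdot\frac{\Gamma d\,\kappa^2kj^4}{4^j\alpha^2\varepsilon^2}\Big(L_q(d/k)+\kappa^2j^4\log(e\kappa j)\Big).$$
The sum over $j$ is at most $C\kappa^5\Gamma dkL_q(d/k)/(\alpha\varepsilon)^2$. With eight times this many users, the valid stages exhaust them with probability at most $1/8$. The total failure probability is at most $1/4$.

*The case $\kappa=1$.* Here $\mathbb E[xy]=\theta$. Screen this vector with $s=k$ and $\tau=c_0\alpha/\sqrt k$, and let $\hat\theta\in\Theta$ be nearest to the output $\hat g$. Then $\|\hat\theta-\theta\|^2\le2\langle\hat g-\theta,\hat\theta-\theta\rangle$, so $\|\hat\theta-\theta\|\le2\|\hat g-\theta\|_{(k)}$. Apply Lemma 2.2, and Markov's inequality to both the error and the cost. ∎

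### B.2 Proof of Theorem 3.2

At most $\min\{d(M+2),2d^2\}$ entries are queried, and $M\le5\kappa^2k^2$. Lemma 2.1 gives the stated number of users. With probability at least $3/4$, every estimate is within $\tau$ of its target. Work on this event. Put $\eta=\alpha/(2\sqrt\kappa)$, so that $3\tau M=\eta/(4\kappa)$, and let $S$ be the support of $\theta$.

*Growth.* We show that if $\|\theta_{A^c}\|\ge\eta$, then step 2 adds an element of $S\setminus A$. Let $\Delta=\vartheta-\theta$, $g=\Sigma\Delta$ and $\hat g=\hat\Sigma\vartheta-\hat\mu$. Then
$$\|\Delta\|\ge\|\theta_{A^c}\|\ge\eta,\qquad\|\hat g-g\|_\infty\le2\tau\sqrt M,\qquad\|\Delta\|_1\le\sqrt{2M}\,\|\Delta\|.$$
The vector $\theta_A$ is feasible in the problem defining $\vartheta$, so $\langle\hat g,\vartheta-\theta_A\rangle\le0$. Therefore
$$\frac{\|\Delta\|^2}\kappa\le\langle g,\Delta\rangle\le-\langle\hat g,\theta_{A^c}\rangle+3\tau M\|\Delta\|\le\sqrt k\,\|\Delta\|\max_{j\in S\setminus A}|\hat g_j|+\frac{\|\Delta\|^2}{4\kappa}.$$
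So some $j\in S\setminus A$ has $|\hat g_j|\ge3\|\Delta\|/(4\kappa\sqrt k)$.

Since $M\ge k$, we have $2\tau\sqrt M\le\|\Delta\|/(4\kappa\sqrt k)$. Any coordinate $i$ with $|\hat g_i|\ge|\hat g_j|$ thus has $|g_i|\ge\|\Delta\|/(2\kappa\sqrt k)$. As $\|g\|\le\|\Delta\|$, there are at most $4\kappa^2k\le W$ such coordinates. Hence $j$ is added.

*Final fit.* After $k-1$ enlargements, either $\|\theta_{A^c}\|<\eta$ or $|S\setminus A|\le1$. In both cases some $\theta'\in\{\theta_A,\theta\}$ is feasible in the final problem and has $\|\theta'-\theta\|\le\eta$.

Let $E$ equal $\hat\Sigma-\Sigma$ on the estimated entries and zero elsewhere. From $\hat f(\hat\theta)\le\hat f(\theta')$,
$$f(\hat\theta)\le f(\theta')+\tfrac12(\theta'-\hat\theta)^\top E(\theta'+\hat\theta)-(\hat\mu-\mu)^\top(\theta'-\hat\theta)\le\frac{\eta^2}2+3\tau M\|\theta'-\hat\theta\|.$$
The last step uses that both vectors are $M$-sparse with norm at most $1$. Writing $a=\|\hat\theta-\theta\|$, we get $a^2\le\kappa\eta^2+\eta(a+\eta)/2$. This forces $a\le2\sqrt\kappa\,\eta=\alpha$. ∎

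### B.3 Proof of Theorem 3.3

*Construction.* Take $k$ disjoint blocks of $D=\lfloor d/k\rfloor\ge4$ coordinates. Choose $J_b$ uniformly from block $b$, independently across blocks. Let $\theta$ equal $\tau=4\alpha/\sqrt k$ on $J_1,\dots,J_k$ and zero elsewhere. Then $k\tau^2\le1/2$.

Let $P_v$ be the model with coefficient vector $v$, covariance $I$ and noise variance $1-\|v\|^2$. Given an $\alpha$-accurate protocol, let $\hat J_b$ maximize $\hat\theta$ over block $b$. Each block with $\hat J_b\ne J_b$ contributes at least $\tau^2/2$ to the squared error. When the error is at most $\alpha$, at most $k/8$ blocks are wrong. Hence
$$\frac1k\sum_b\mathbb P(\hat J_b=J_b)\ge\frac34\cdot\frac78>0.65 .\tag{B.2}$$

Let $\theta^b$ be $\theta$ with block $b$ set to zero. For $j$ in that block, let $\theta^{b,j}$ be $\theta^b$ with entry $j$ set to $\tau$. Define $K^{b,j}_t=K_t(P_{\theta^{b,j}},P_{\theta^b})$. As a function of the transcript, it does not depend on $J_b$.

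*Step 1: total information.* Fix $\theta$. Let $Q=P_0$ and $F_v=dP_v/dQ$. By (A.2), $Q[F_vF_{v'}]=(1-\langle v,v'\rangle)^{-1}$.

Consider the Gram matrix of $\psi_{b,j}=F_{\theta^{b,j}}-F_{\theta^b}$. Its diagonal entries are first differences of $(1-u)^{-1}$ on $[0,1/2]$ with step $\tau^2$, so they are at most $4\tau^2$. An off-diagonal entry vanishes unless its indices are $(b,J_b)$ and $(b',J_{b'})$ with $b\ne b'$. It is then a second difference, between $0$ and $16\tau^4$. The operator norm is thus at most $4\tau^2+16k\tau^4\le12\tau^2$.

Fix a user and omit its index. Let
$$Z_t(b,j)=Q[\psi_{b,j}\ell_t]/P_\theta\ell_t.$$
Under $P_\theta$ this is a vector martingale with $Z_0=0$. Lemma A.1(a) gives $\|Z_t\|^2\le36\tau^2\varepsilon^2\le18$. The ratio associated with the pair $(P_{\theta^{b,j}},P_{\theta^b})$ is
$$R_t(b,j)=1+\frac{Z_t(b,j)}{1-Z_t(b,J_b)},\qquad\text{where } 1-Z_t(b,J_b)=\frac{P_{\theta^b}\ell_t}{P_\theta\ell_t}\ge\frac1e .$$
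Writing $\partial$ for the increment from $t-1$ to $t$,
$$|\partial R(b,j)|\le e\,|\partial Z(b,j)|+e^2\,|Z_{t-1}(b,j)|\,|\partial Z(b,J_b)|.$$
It follows that $\|\partial R\|^2\le C\|\partial Z\|^2$. Apply (A.1) with $P''=P_\theta$, use the orthogonality of martingale increments, and sum over users:
$$\mathbb E_\theta\sum_{b,j}K^{b,j}_r\le C_2\,n\tau^2\varepsilon^2 .\tag{B.3}$$

*Step 2: reduction to one block.* Let $B=10C_2n\tau^2\varepsilon^2/(kD)$. For a uniformly random block $b$, (B.3) shows that $D^{-1}\sum_jK^{b,j}_r>B$ with probability at most $0.1$.

Given $b$ and $(J_{b'})_{b'\ne b}$, halt the protocol just before the first round $t$ with $D^{-1}\sum_jK^{b,j}_t>B$, and guess arbitrarily if this happens. The rule depends only on $\Pi_{t-1}$, so the result is again an $\varepsilon$-LDP protocol. By (B.2), we can fix $b$ and the other indices so that the halted protocol satisfies
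$$\frac1D\sum_j\mathbb P^j(\hat J_b=j)\ge0.55,\qquad\frac1D\sum_jK^j_r\le B\ \text{ on every transcript}.\tag{B.4}$$
Here $\mathbb P^j$ is its transcript law under $\theta^{b,j}$, and $K^j_t$ is its information total. Write $\mathbb P^0$ for its law under $\theta^b$.

Lemma A.1(c) with $\lambda=0.04$ gives $0.55\le1/D+25B+0.21$. Since $D\ge4$, we have $B\ge0.003$.

*Step 3: growth across rounds.* Put $\lambda_0=0$ and $\lambda_{t+1}=(100B+1)4^te^{\lambda_t}$. The event $\{K^j_{t+1}>\lambda_{t+1}\}$ is determined by $\Pi_t$. By Lemma A.1(b), Jensen's inequality and (B.4), for $0\le t<r$,
$$\frac1D\sum_j\mathbb P^j\big(K^j_t\le\lambda_t,\ K^j_{t+1}>\lambda_{t+1}\big)\le\Big(\frac{e^{\lambda_t}B}{\lambda_{t+1}}\Big)^{1/2}\le\frac{2^{-t}}{10}.$$
Since $\sum_j\mathbb P^0(\hat J_b=j)=1$, the same argument gives
$$\frac1D\sum_j\mathbb P^j\big(K^j_r\le\lambda_r,\ \hat J_b=j\big)\le(e^{\lambda_r}/D)^{1/2}.$$
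Adding these bounds yields $0.55\le0.2+(e^{\lambda_r}/D)^{1/2}$. As $\lambda_r\ge1$, we get $D\le9e^{\lambda_r}\le e^{4\lambda_r}$.

For $t\ge1$ we have $\lambda_t\ge(100B+1)4^{t-1}\ge1$, and therefore
$$4\lambda_{t+1}\le16\lambda_te^{\lambda_t}\le e^{4\lambda_t}.$$
Taking logarithms $r$ times gives $L_r(D)\le4\lambda_1=400B+4$. Because $B\ge0.003$, this implies $B\ge cL_r(D)$. Finally, $L_r(d/k)\le2L_r(D)$ and $B\le Cn\alpha^2\varepsilon^2/(dk)$. ∎

### B.4 Proof of Theorem 3.4

*Construction.* Take $r+1$ disjoint blocks of $D=\lfloor d/(r+1)\rfloor\ge d/(4r)$ coordinates. Choose $J_s$ uniformly from block $s$, independently across blocks, and write $J=(J_1,\dots,J_{r+1})$. Let $\zeta_0,\dots,\zeta_{r+1}$ be independent standard normal variables, drawn afresh for each user. For $0\le t\le r+1$, define the data law $P_t$ by
$$y=\frac{\zeta_0}{\sqrt\kappa},\qquad x_{J_s}=\frac{\zeta_s+\beta\zeta_{s-1}}{1+\beta}\quad(1\le s\le t).$$
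All other coordinates are independent $N(0,\nu^2)$, where $\nu^2=(1+\beta^2)/(1+\beta)^2$. Every coordinate of $x$ thus has variance $\nu^2$.

*Step 1: the models are admissible and separated.* For any coefficient vector $a$, the standard deviation of $\sum_sa_s(\zeta_s+\beta\zeta_{s-1})$ lies between $(1-\beta)\|a\|$ and $(1+\beta)\|a\|$. Since $(1-\beta)/(1+\beta)=\kappa^{-1/2}$, (A2) holds.

The pair $(x,y)$ is jointly Gaussian with $\mathbb Ey^2\le1$, so (A4) holds. The regression vector is supported on $J_1,\dots,J_t$, and $t\le r+1\le k$. Also $\|\theta\|^2\le\kappa\,\theta^\top\Sigma\theta\le\kappa\,\mathbb Ey^2=1$. Hence (A1) holds.

The variable $\omega=\sum_{s=0}^t(-\beta)^s\zeta_s$ is orthogonal to $x_{J_1},\dots,x_{J_t}$. Together with them it spans the same space as $\zeta_0,\dots,\zeta_t$. Therefore
$$x^\top\theta=y-\frac{\omega}{\sqrt\kappa\,\mathbb E\omega^2}.$$
For $t\ge1$, compare the coefficients of $\zeta_t$. Using $\mathbb E\omega^2\le(1-\beta^2)^{-1}\le\sqrt\kappa$, we get $|\theta_{J_t}|\ge\beta^t/\kappa$. So $|\theta_{J_{r+1}}|>2\alpha$ under $P_{r+1}$, whereas $\theta_{J_{r+1}}=0$ under $P_r$.

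Let $\mathbb P_t$ be the joint law of $J$ and the transcript in model $t$. Let $\delta_t$ be the total variation distance between the laws of $(J,\Pi_t)$ under $\mathbb P_t$ and $\mathbb P_{t+1}$. Then $\delta_0=0$. For an $\alpha$-accurate protocol, the event $\{|\hat\theta_{J_{r+1}}|\le\alpha\}$ shows that
$$\delta_r\ge\tfrac12.\tag{B.5}$$

*Step 2: orthogonality.* Fix $1\le t\le r$ and $J_1,\dots,J_{t-1}$, and let $Q=P_{t-1}$. For $(J_t,J_{t+1})=(j,j')$, write $P_t^j$ and $P_{t+1}^{jj'}$ for the next two models. Put
$$\psi_{jj'}=\frac{dP^{jj'}_{t+1}}{dQ}-\frac{dP^j_t}{dQ}.$$
The variable $\zeta_{t-1}$ is a linear function of $y,x_{J_1},\dots,x_{J_{t-1}}$. Both densities depend only on $(\zeta_{t-1},x_j,x_{j'})$.

If $x_{j'}$ is deleted, the laws $P^{jj'}_{t+1}$ and $P^j_t$ coincide. They also coincide if $x_j$ is deleted. Indeed, under $P^{jj'}_{t+1}$ the coordinate $x_{j'}$ involves only $\zeta_t$ and $\zeta_{t+1}$, so it is $N(0,\nu^2)$ and independent of $y$ and all coordinates other than $x_j$.

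Consequently $\psi_{jj'}$ integrates to zero under $Q$ in each of $x_j$ and $x_{j'}$ separately. The $D^2$ functions $\psi_{jj'}$ are therefore mean zero and mutually orthogonal.

Under $Q$, the vector $(\zeta_{t-1},x_j/\nu,x_{j'}/\nu)$ is standard normal. Under $P^{jj'}_{t+1}$ its covariance has eigenvalues $1$ and $1\pm\varrho$, where
$$\varrho^2=\frac{\beta^2}{1+\beta^2}+\frac{\beta^2}{(1+\beta^2)^2}\le\frac34 .$$
The second density in $\psi_{jj'}$ is a conditional expectation of the first. Hence (A.2) gives $Q[\psi_{jj'}^2]\le(1-\varrho^2)^{-1}\le4$.

*Step 3: information about an unlocated pair.* For user $i$ and round $s$, the ratio associated with $(P^{jj'}_{t+1},P^j_t)$ is
$$R^{jj'}_{i,s}=1+\frac{Q[\psi_{jj'}\ell_{i,s}]}{P^j_t\ell_{i,s}}.$$
The denominator is at least $\inf\ell_{i,s}$. Lemma A.1(a) gives $\sum_{j,j'}(R^{jj'}_{i,s}-1)^2\le12\varepsilon^2$, and so
$$\sum_{j,j'}\big(R^{jj'}_{i,s}-R^{jj'}_{i,s-1}\big)^2\le48\varepsilon^2.$$
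Apply (A.1) with $P''=Q$, and sum over users and rounds. On every transcript,
$$\frac1{D^2}\sum_{j,j'}K_t\big(P^{jj'}_{t+1},P^j_t\big)\le\frac{Crn\varepsilon^2}{D^2}.\tag{B.6}$$

*Step 4: induction on the rounds.* Let $K=K_t(P_{t+1},P_t)$, evaluated at the true indices. It is a function of $J_1,\dots,J_{t+1}$ and $\Pi_{t-1}$. Apply Lemma A.1(c) conditionally on $J$, and then the definition of $\delta_{t-1}$:
$$\delta_t\le\mathbb P_t(K>\lambda)+\sqrt{e^\lambda-1}\le\delta_{t-1}+\mathbb P_{t-1}(K>\lambda)+\sqrt{e^\lambda-1}.$$
Under $\mathbb P_{t-1}$, the pair $(J_t,J_{t+1})$ is uniform and independent of $(J_1,\dots,J_{t-1},\Pi_{t-1})$. By (B.6) and Markov's inequality,
$$\mathbb P_{t-1}(K>\lambda)\le \frac{Crn\varepsilon^2}{\lambda D^2}.$$

Take $\lambda=1/(50r^2)$, so that $\sqrt{e^\lambda-1}\le1/(5r)$. Summing over $t=1,\dots,r$ gives
$$\delta_r\le\frac15+\frac{Cr^4n\varepsilon^2}{D^2}.$$
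With (B.5) and $D\ge d/(4r)$, this proves $n\varepsilon^2\ge cd^2/r^6$. ∎

### B.5 Proof of Corollary 3.5

Parts (a) and (b) follow from Theorem 3.3 and Theorem 3.1, with $q=\log^*(d/k)$ and $q=r$ respectively.

For $\kappa\ge4$ we have $\log(1/\beta)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$. If $1\le r<r_-$, then
$$\beta^{r+1}\ge e^{-8r/\sqrt\kappa}>\sqrt\alpha\ge2\kappa\alpha ,$$
so Theorem 3.4 applies. In (c) we have $r=d^{o(1)}$, and in (d) we have $r=O(\log d)$. Together with (a), this gives both lower bounds for $r<r_-$.

For $r\ge r_+$, use Theorem 3.2 if $r_+=k$, and Theorem 3.1 with $q=1$ otherwise. In (d), the first case has $k=O(\log d)$, so the overhead $k^5\log d$ is $O(\log^6d)$. Theorem 3.3 supplies the matching exponent $1$ in (c).

It remains to show that $d^{2+o(1)}/\varepsilon^2$ users suffice in one round in (c). Make a $(\tau,\log(8d^2))$-query of every entry of $\mu$ and $\Sigma$, with $\tau=\alpha/(24\kappa^{3/2}k)$, and minimize $\hat f$ over $\Theta$. The final-fit argument of Section B.2 applies with $M=k$ and $\theta'=\theta$. It gives error at most $\alpha$ from $C\kappa^3k^2d^2\log d/(\alpha\varepsilon)^2$ users. ∎
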